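\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Error Amplification in the Cyclic Block Proximal Gradient Method: The Sharp Rate, Universality, and Failure to Generalize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On convex composite problems with an $L$-smooth part, the proximal gradient method and its randomized block variant accumulate errors at most linearly when the step size is at most $1/L$. We show that the cyclic variant can amplify them exponentially, and we determine the exact worst-case factor per cycle for every such step size and every number of blocks. For two blocks and step $1/L$ it is $5/4$. The lower bound comes from a universality theorem: every Lipschitz map between Euclidean balls is the map from starting point to limit of the cyclic method on some smooth convex function. As a consequence, the cyclic method with a fixed step size and optimal early stopping needs $\exp(\Theta(1/\epsilon))$ samples to reach excess risk $\epsilon$ in smooth stochastic convex optimization, whereas the full and randomized methods need $\mathcal O(1/\epsilon^2)$. Exponential amplification also occurs for cyclic coordinate minimization on the LASSO.
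\end{abstract}

\section{Introduction}

We study how errors propagate through the Cyclic Block Proximal Gradient (CBPG) method for
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ F(x):=f(x)+\sum_{i=1}^p\Psi_i(x_i).
\end{equation}
Here $x=(x_1,\ldots,x_p)$ has $p\ge2$ blocks, $f$ is convex and smooth, and each $\Psi_i$ is proper, closed, and convex. Errors arise from truncated inner solvers, from rounding, and from estimating $f$ by a sample.

The theory of CBPG is largely a theory of objective values. Its $\mathcal O(1/k)$ rate is due to Beck and Tetruashvili \cite{BT} and Shefi and Teboulle \cite{ST}, and its worst case is examined further in \cite{SY,KGHN}. Maia, Gutman, and Hughes \cite{MGH} introduced the inexact method, I-CBPG. They proved that the rate survives error tolerances of order $1/k^2$, giving a cyclic counterpart to the randomized theory of \cite{TRG}. They also proved that a single inexact proximal map is Lipschitz up to its error \cite[Theorem 2.3]{MGH}.

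This raises the question of whether the method as a whole has such a continuity property. The full proximal gradient method does, because its iteration is nonexpansive. That is the classical reason that summable errors are harmless \cite{Rock}, and it underlies results on reproducibility \cite{Ahn} and on generalization \cite{HRS}. Stability of randomized coordinate descent is studied in \cite{WWL}. For sequential block updates, Gr\"onwall-type arguments give trajectory bounds that are exponential in the number of cycles; see \cite{Zhu} for a recent example. To our knowledge it was not known whether such growth really occurs on convex problems. We show that it does, find its exact rate, and show that it separates the cyclic from the randomized method exponentially in sample complexity.

The closest earlier result is that of Attia and Koren \cite{AK}, who proved that Nesterov's accelerated method is exponentially unstable. We borrow their idea of varying the curvature along a trajectory. Their mechanism is momentum, whereas CBPG is a memoryless descent method. We construct objectives by smooth convex interpolation \cite{THG,AM}, in the spirit of the counterexamples of Bolte and Pauwels \cite{BP}. Our statistical lower bound uses Feldman's family of bad empirical minimizers \cite{Feldman}. For \emph{nonsmooth} losses, gradient descent can be steered to such minimizers \cite{AKL,SSK}, and the idea of first recording the sample in the iterate appears in \cite{SSK}. For smooth losses, nonexpansiveness prevents this for early-stopped gradient descent.

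\subsection{Contributions and Outline}

\begin{itemize}
\item In Section \ref{sec:upper}, we define an explicit number $Q>1$, depending on the number of blocks and the step size. We prove that I-CBPG amplifies errors by $\mathcal O(Q^k)$ in $k$ cycles (Theorem \ref{thm:upper}).

\item In Section \ref{sec:univ}, we prove our main result (Theorem \ref{thm:univ}). Every $\Lambda$-Lipschitz map between unit balls is computed by CBPG on a smooth convex function, on a time scale of $\log_Q\Lambda$ cycles and inside a ball whose radius is independent of $\Lambda$ and of the dimension. It follows that $Q$ is sharp, and that $Q^{-2K}$ is the threshold tolerance for following the exact method over $K$ cycles (Corollary \ref{cor:threshold}).

\item In Section \ref{sec:stat}, we show that the worst-case excess risk of optimally stopped CBPG on $N$ samples is $\Theta(1/\log N)$, even if iterates may be averaged (Theorem \ref{thm:stat}). The full and randomized methods attain $\mathcal O(1/\sqrt N)$ with the same step size.

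\item In Section \ref{sec:lasso}, we give explicit LASSO problems on which cyclic coordinate minimization amplifies errors exponentially (Theorem \ref{thm:lasso}).
\end{itemize}

\section{The Inexact Proximal Map and the Amplification Factor}\label{sec:upper}

A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. Until Section \ref{sec:lasso}, $f$ is $1$-smooth and the step size is a fixed $h\in(0,1]$. In the notation of \cite{MGH}, $L_f=1$ and $L_i=1/h$. The pre-conditioners $B_i$ used there are removed by the substitution $x_i\mapsto B_i^{1/2}x_i$. The letters $c,C$ denote positive constants that depend only on $p$ and $h$ and may change from line to line. The closed unit ball of $\R^d$ is $\B^d$.

Following \cite{MGH}, let $\Prox_\Psi(x,g,\delta)$ be the set of points that minimize
\[
y\mapsto\ip{g}{y}+\tfrac12\|y-x\|^2+\Psi(y)
\]
to within $\delta$. By strong convexity, they lie within $\sqrt{2\delta}$ of the exact minimizer.

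We number the block steps $t=0,1,2,\ldots$. Step $t$ of I-CBPG changes only the block $i=i(t):=1+(t\bmod p)$, according to
\begin{equation}\label{eq:step}
X^{t+1}_i\in\Prox_{h\Psi_i}\big(X^t_i,\ h\nabla_if(X^t),\ \delta_{\lfloor t/p\rfloor+1}\big).
\end{equation}
We write $x^k=X^{pk}$ for the iterate after $k$ cycles, and $n_i(t)$ for the number of updates of block $i$ among the first $t$ steps. A run is \emph{exact} if all $\delta_j=0$. The \emph{randomized method} draws each $i(t)$ independently and uniformly. The \emph{full method} treats $x$ as a single block.

We first record the standard behavior of these two methods.

\begin{lemma}[Stability of the Full and Randomized Methods]\label{lem:stable}
Let $X^t$ be an exact run and $\tilde X^t$ a run with tolerance $\delta$, both of the full method or both of the randomized method. In the latter case, assume that they use the same blocks and that the errors do not depend on future draws. Then
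\[
\big(\E\|X^t-\tilde X^t\|^2\big)^{1/2}\le\|X^0-\tilde X^0\|+t\sqrt{2\delta}.
\]
\end{lemma}

\begin{proof}
The exact full step $P$ is nonexpansive. An exact randomized step replaces one block of $x$ by that block of $P(x)$. It therefore maps $x,y$ to points whose expected squared distance is
\[
(1-1/p)\|x-y\|^2+\|P(x)-P(y)\|^2/p\le\|x-y\|^2.
\]
Inexactness moves a point by at most $\sqrt{2\delta}$, so Minkowski's inequality completes the induction.
\end{proof}

This proof needs the next block to be unpredictable. For the cyclic order, define $q>1$ by
\begin{equation}\label{eq:q}
q^p=1-\frac h2+\frac h2\,\sigma,\qquad \sigma:=\sqrt{1+q^2+\cdots+q^{2(p-1)}},
\end{equation}
and call $Q:=q^p$ the \emph{amplification factor}. The root exists and is unique. Indeed, the right side of the equation divided by $q^p$ exceeds $1$ at $q=1$ and decreases strictly to $0$.

For $h=1$ and $p=2$ we get $Q=5/4$. For $h=1$ and $p\ge3$ we have $Q\ge(1+\sqrt3)/2>5/4$. In both cases \eqref{eq:q} gives $q^2=1+(Q^2-1)/(2Q-1)^2\in[5/4,4/3]$, so
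\[
(5/4)^{p/2}\le Q\le(4/3)^{p/2}\qquad(h=1).
\]

\begin{theorem}[Error Propagation in I-CBPG]\label{thm:upper}
Let $x^k$ be an exact run of \eqref{eq:step} and $\tilde x^k$ a run with tolerances $\delta_j$. Then
\[
\|x^k-\tilde x^k\|\le\sigma\Big(Q^k\|x^0-\tilde x^0\|+p\sum_{j=1}^kQ^{k-j}\sqrt{2\delta_j}\Big).
\]
\end{theorem}

\begin{proof}
Let $\Delta^t=X^t-\tilde X^t$. Cocoercivity of $\nabla f$ is the inequality
\[
\|\nabla f(X^t)-\nabla f(\tilde X^t)-\tfrac12\Delta^t\|\le\tfrac12\|\Delta^t\|.
\]
Exact proximal maps are nonexpansive. Hence, for $i=i(t)$ and the current tolerance $\delta$,
\[
\|\Delta^{t+1}_i\|\le(1-\tfrac h2)\|\Delta_i^t\|+\tfrac h2\|\Delta^t\|+\sqrt{2\delta}.
\]
Put $m_t=\max_{0\le j<p}q^{-j}\|\Delta^t_{i(t+j)}\|$, so that $m_t\le\|\Delta^t\|\le\sigma m_t$. By \eqref{eq:q}, the last display is at most $q^pm_t+\sqrt{2\delta}$. The other blocks do not change, so $m_{t+1}\le qm_t+q^{1-p}\sqrt{2\delta}$. Over a cycle this gives $m_{pj}\le Qm_{p(j-1)}+p\sqrt{2\delta_j}$, and the result follows.
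\end{proof}

\section{The Universality of the Cyclic Method}\label{sec:univ}

To attain Theorem \ref{thm:upper}, the curvature of $f$ must be unfavorable for whichever block comes next. We arrange this with auxiliary coordinates that record the time. The argument has three parts: an interpolation lemma, a family of trajectories that satisfies its hypothesis, and the deduction of the theorem. Throughout this section, all $\Psi_i$ are zero.

For triples $\alpha=(x,g,v)$ and $\alpha'=(x',g',v')$, each consisting of a position, a gradient, and a value, define the \emph{slack}
\[
S(\alpha,\alpha')=v-v'-\ip{g'}{x-x'}-\tfrac12\|g-g'\|^2.
\]
Slacks add when positions and gradients are concatenated and values are added. If both triples come from a convex $\frac12$-smooth function, then its Bregman distance $D=v-v'-\ip{g'}{x-x'}$ is at least $\|g-g'\|^2$. In that case
\begin{equation}\label{eq:half}
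S(\alpha,\alpha')\ge D/2\ge0.
\end{equation}
The next lemma is the interpolation theorem of \cite{THG,AM} with coercivity added. Its proof is in the appendix.

\begin{lemma}[Coercive Interpolation]\label{lem:interp}
Suppose a nonempty family of triples satisfies $\|x\|,\|g\|,|v|\le C_0$ and has nonnegative slack for every ordered pair. Then some convex $1$-smooth $f$ satisfies $f(x)=v$ and $\nabla f(x)=g$ for every triple, and $f\ge\|\cdot\|-C_1$, where $C_1$ depends only on $C_0$.
\end{lemma}

In the construction, the variables are an \emph{input} $\xi\in\R^d$, placed in block $p$, and a \emph{workspace} $Y$, spread over all blocks. The objective reads $\Phi(\xi)$ at an exponentially small scale during the second cycle. It amplifies this signal until cycle $k$, when the signal has size of order $1/k$. It then uses the signal as a velocity for about $k$ more cycles.

\begin{lemma}[Programmed Trajectories]\label{lem:program}
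There are $c_0>0$ and $R\ge1$, depending only on $p$ and $h$, with the following property. Let $k\ge4$, $\rho=1-h/k$, and $\Xi\subseteq\B^d$. Let $\Phi:\Xi\to\B^{d'}$ be $c_0kQ^k$-Lipschitz. Call $(t,\xi,\varphi)$, with $\xi\in\B^d$ and $\varphi\in\B^{d'}$, \emph{admissible} if either $t\notin[p,2p)$, or $\xi\in\Xi$ and $\varphi=\Phi(\xi)$. Then there are a convex $1$-smooth function $f(\xi,Y)$ and points $Y^t(\varphi)\in\R^{(p+2)(d'+1)}$ such that:
\begin{enumerate}[(i)]
\item For admissible $(t,\xi,\varphi)$, we have $\nabla_\xi f(\xi,Y^t(\varphi))=\xi/2$, and the exact step on block $i(t)$ from $(\xi,Y^t(\varphi))$ changes the workspace to $Y^{t+1}(\varphi)$.
\item $Y^t(\varphi)$ does not depend on $\varphi$ for $t\le p$. A fixed group $u_1$ of its coordinates, the \emph{output}, equals $\big(1-\rho^{(n_1(t)-k)_+}\big)\varphi$.
\item $Y^t(\varphi)$ converges to a vector $Y^\infty(\varphi)$ consisting of zeros and two copies of $\varphi$. For all $\xi\in\B^d$, $\nabla f(\xi,Y^\infty(\varphi))=(\xi/2,0)$.
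\item For admissible $(t,\xi,\varphi)$, the set $\{f\le f(\xi,Y^t(\varphi))\}$ lies in the ball of radius $R$ about $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varepsilon=1/k$ and $T=pk$. Note that $\rho\ge3/4$ and $\rho^{-k}\le4$. Define
\[
\omega_t=q^{t-T}\quad(t\le T),\qquad \omega_t=\rho^{\,n_2(t)-k}\quad(t\ge T).
\]
Say that $t$ has \emph{type B} if $i(t)=2$, and \emph{type A} otherwise. Thus $n_1(t)=n_2(t)$ for type A, and $n_1(t)=n_2(t)+1$ for type B.

We attach a triple to each admissible $(t,\xi,\varphi)$ by concatenating four components. The last two contain a constant $M\ge1$, chosen at the end. The constants $c,C$ in the estimates of the four components do not depend on $M$.

\medskip\noindent\emph{The input.} Take the triple of $\|\cdot\|^2/4$ at $\xi$. Its slack is $\|\xi-\xi'\|^2/8$.

\medskip\noindent\emph{The signal.} Define $a^t=(y_1^t,\ldots,y_p^t,u_1^t,u_2^t)\in\R^{p+2}$ by
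\[
y_i^t=4\varepsilon q^{i-1}\cdot
\begin{cases}0,&n_i(t)\le1,\\ Q^{\,n_i(t)-k},&2\le n_i(t)\le k,\\ \rho^{\,n_i(t)-k},&n_i(t)\ge k,\end{cases}
\qquad u_i^t=1-\rho^{(n_i(t)-k)_+}.
\]
Coordinates with subscript $i$ belong to block $i$. The signal's triple is
\[
\big(a^t\otimes\varphi,\ b^t\otimes\varphi,\ \tfrac12\ip{a^t}{b^t}\|\varphi\|^2\big),
\]
where $b^t$ is defined in three ranges.
\begin{itemize}
\item For $t<2p$, let $b^t=(a^t-a^{t+1})/h$. This vanishes for $t<p$.

\item For $2p\le t<T$, let $b^t=\frac12(a^t-\|a^t\|e_i)$, where $i=i(t)$ and $e_i$ is the unit vector of the coordinate $y_i$. Here $u^t=0$, and the $y$-coordinates, read cyclically from $i$, are $y_i^t(1,q,\ldots,q^{p-1})$ with $y_i^t=4\varepsilon\omega_t$. Hence $\|a^t\|=\sigma y_i^t$, and by \eqref{eq:q} the step multiplies $y_i$ by $Q$. Also $\|b^t-a^t/2\|=\|a^t\|/2$, which means $\ip{a^t}{b^t}=\|b^t\|^2$.

\item For $t\ge T$, let the $y_i$-entry of $b^t$ be $\varepsilon y_i^t$ when $i\ge3$. On the coordinates $(y_1,y_2,u_1,u_2)$ we have $a^t=4\varepsilon\omega_t\hat a+u_2^t(0,0,1,1)$, and we let $b^t=4\varepsilon\omega_t\hat b$, where
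\[
\begin{array}{lll}
\text{type A:}&\hat a=(1,q,0,0),&\hat b=(\varepsilon,\tfrac12,-\tfrac14,\tfrac14),\\[3pt]
\text{type B:}&\hat a=(\rho,q,\tfrac h4,0),&\hat b=(\tfrac\rho2,q\varepsilon,\tfrac14,-\tfrac14).
\end{array}
\]
A step on block $i$ multiplies $y_i$ by $\rho$ and, if $i\le2$, adds $h\varepsilon\omega_t$ to $u_i$. The quantity $\ip{\hat a}{\hat b}-\|\hat b\|^2$ is at least $q/2-3/8>0$ for type A and at least $\rho^2/4-1/8>0$ for type B.
\end{itemize}
In every range, $a^{t+1}$ is obtained from $a^t$ by subtracting $hb^t$ on block $i(t)$.

Every $b^t$ is orthogonal to $e_*=(0,\ldots,0,1,1)$. Values and slacks are therefore unchanged if $a^t$ is replaced by $\bar a^t=a^t-u_2^te_*$. Since $\|\bar a^t\|+\|b^t\|\le C\varepsilon\omega_t$, the signal's slack between any times $t,t'$ satisfies
\begin{equation}\label{eq:loss}
S_{\rm signal}\ge-C\varepsilon^2\max(\omega_t,\omega_{t'})^2.
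\end{equation}
For $t=t'$, expanding the definition gives
\begin{equation}\label{eq:same}
S_{\rm signal}=\tfrac12\big(\ip{a^t}{b^t}-\|b^t\|^2\big)\|\varphi-\varphi'\|^2.
\end{equation}
If $t,t'\ge T$ have the same type, the coordinates $(y_1,y_2,u_1,u_2)$ similarly contribute
\[
8\varepsilon^2\big(\ip{\hat a}{\hat b}-\|\hat b\|^2\big)\|\omega_t\varphi-\omega_{t'}\varphi'\|^2\ge0.
\]
The remaining coordinates carry triples of $\varepsilon\|\cdot\|^2/2$. Hence $S_{\rm signal}\ge0$ for such $t,t'$.

\medskip\noindent\emph{The clock.} This component pays for \eqref{eq:loss} when one time precedes $T$. Let
\[
g_j=\varepsilon\big(1-\tfrac h4Q^{2(j-k)}\big)\ \ (0\le j\le k),\qquad
g_j=(1-\tfrac h2)^{j-k}g_k\ \ (j\ge k),\qquad
\tau_j=h\sum_{l\ge j}g_l.
\]
Then $\tau_0\le2$, $\tau_j-\tau_{j+1}=hg_j$, and $0<g_j-g_{j+1}\le\frac12(\tau_j-\tau_{j+1})$. So there is a convex $\frac12$-smooth $\psi:\R\to\R$ with $\psi(0)=\psi'(0)=0$ whose derivative interpolates the points $(\tau_j,g_j)$ linearly. Take the triple of $\tau\mapsto M^2\sum_{i=1}^p\psi(\tau^{(i)}/M)$ at the point $\tau^{(i)}=M\tau_{n_i(t)}$, with coordinate $\tau^{(i)}$ in block $i$. These points follow the cyclic iteration.

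If $[\tau_{j+1},\tau_j]$ lies between two points, their Bregman distance for $\psi$, in either order, is at least $\frac12(g_j-g_{j+1})hg_j$. For $j<k$, this is at least $c\varepsilon^2Q^{2(j+1-k)}$.

Suppose $t<t'$ and $t<T$, and put $t''=\min(t',T)$. Step $t''-1$ moves one clock coordinate across such an interval, with $j+1=\lceil t''/p\rceil\le k$. Moreover $Q^{j+1-k}\ge\omega_{t''}\ge\max(\omega_t,\omega_{t'})$. By \eqref{eq:half},
\begin{equation}\label{eq:clock}
S_{\rm clock}\ge cM^2\varepsilon^2\max(\omega_t,\omega_{t'})^2
\qquad\text{if }t\ne t'\text{ and }\min(t,t')<T.
\end{equation}

\medskip\noindent\emph{The zigzag.} This component pays for \eqref{eq:loss} when the types differ. Let $r=\sqrt\rho$ and $\beta=\varepsilon-(1-r)/8\in(0,\frac14]$. The quadratic
\[
\chi(z)=\tfrac1{16}(z_1-z_2)^2+\tfrac\beta2\|z\|^2
\]
is convex and $\frac12$-smooth. Take its triple at
\[
z^t=M\big(\rho^{\,n_1(t)-k},\ r\rho^{\,n_2(t)-k}\big),
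\]
with $z_i$ in block $i$. When $z_i$ is about to be updated, the other coordinate equals $rz_i$. Then $\nabla_i\chi=\varepsilon z_i$, so these points also follow the cyclic iteration.

For $t\ge T$, the difference $z_1^t-z_2^t$ equals $M(1-r)\omega_t$ for type A and $-Mr(1-r)\omega_t$ for type B. Since $1-r\ge h\varepsilon/2$, \eqref{eq:half} gives
\begin{equation}\label{eq:zig}
S_{\rm zigzag}\ge cM^2\varepsilon^2\max(\omega_t,\omega_{t'})^2
\qquad\text{if }t,t'\ge T\text{ have different types}.
\end{equation}

\medskip\noindent\emph{The total slack.} The input, clock, and zigzag always have nonnegative slack. Choose $M=M(p,h)$ so that \eqref{eq:clock} and \eqref{eq:zig} each outweigh \eqref{eq:loss}. The total slack is then nonnegative whenever $t\ne t'$, and whenever $t=t'\ge T$. If $t=t'<T$ and $t\notin[p,2p)$, then \eqref{eq:same} vanishes. Finally, if $t=t'\in[p,2p)$, then $\omega_t\le Q^{2-k}$. By \eqref{eq:same} and admissibility, the total slack is at least
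\[
\tfrac18\|\xi-\xi'\|^2-C\varepsilon^2Q^{-2k}\|\Phi(\xi)-\Phi(\xi')\|^2
\ge\big(\tfrac18-Cc_0^2\big)\|\xi-\xi'\|^2.
\]
This is nonnegative for small $c_0=c_0(p,h)$.

All positions, gradients, and values are bounded in terms of $p$ and $h$. Lemma \ref{lem:interp} therefore provides $f$ satisfying (i) and (iv). Statement (ii) and the limit in (iii) are read off from the positions. The workspace gradients tend to zero, so continuity of $\nabla f$ gives the rest of (iii).
\end{proof}

We can now state the main theorem.

\begin{theorem}[Universality]\label{thm:univ}
Fix $p\ge2$ and $h\in(0,1]$, and let $c_0,R$ be as in Lemma \ref{lem:program}. Let $\Phi:\B^d\to\B^{d'}$ be any $\Lambda$-Lipschitz map, and let $k\ge4$ satisfy $c_0kQ^k\ge2\Lambda$. There are a convex $1$-smooth function $f$ and a vector $Y^0$ such that, for every $\xi\in\B^d$, the exact cyclic method started at $(\xi,Y^0)$ has the following properties.
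\begin{enumerate}[(i)]
\item Its initial sublevel set lies in the ball of radius $R$.
\item After $k+j$ cycles, $j\ge0$, its output coordinates equal $\big(1-(1-h/k)^j\big)\Phi(\xi)$.
\item It converges to a minimizer of $f$ that consists of zeros and two copies of $\Phi(\xi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:program} to the $2\Lambda$-Lipschitz map $(1-h/2)\xi\mapsto\Phi(\xi)$. Put $\xi^t=(1-h/2)^{n_p(t)}\xi$. Since $n_p(t)=1$ for $p\le t<2p$, every $(t,\xi^t,\Phi(\xi))$ is admissible. By induction, the run is $X^t=(\xi^t,Y^t(\Phi(\xi)))$. The three claims follow from the lemma.
\end{proof}

By Lemma \ref{lem:stable}, the map from starting point to limit is nonexpansive for the full method, and nonexpansive in mean square for the randomized method. Thus neither has an analogue of Theorem \ref{thm:univ}, however long it runs.

We next determine how accurate the proximal maps must be. Let $\mathcal D_K(\delta)$ be the supremum of $\|x^K-\tilde x^K\|$, where $x^k$ is exact, $\tilde x^k$ has tolerances at most $\delta$, and $x^0=\tilde x^0$. The supremum is over all instances of \eqref{eq:problem} whose initial sublevel set has diameter at most $1$.

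\begin{corollary}[Sharp Tolerance Threshold]\label{cor:threshold}
We have
\[
\lim_{K\to\infty}\mathcal D_K(B^{-2K})=0\ \text{ if }B>Q,\qquad
\liminf_{K\to\infty}\mathcal D_K(B^{-2K})>0\ \text{ if }1\le B<Q.
\]
Moreover, for every $\delta>0$ there is such an instance on which a single $\delta$-inexact step moves the limit by at least $c$. Both lower bounds hold in dimension $2p+5$, with no step increasing $F$.
\end{corollary}

\begin{proof}
The first limit follows from Theorem \ref{thm:upper}.

For large $k$, put $\eta=(c_0kQ^k)^{-1}$. Apply Lemma \ref{lem:program} with $d=d'=1$, $\Xi=\{0,\eta\}$, $\Phi(0)=0$, and $\Phi(\eta)=1$. The exact run from $(0,Y^0)$ has input and output zero forever. Let a second run set the input to $\eta$ at step $p-1$ and be exact otherwise. This requires tolerance $\eta^2/2$. Its workspace is $Y^t(1)$, so
\begin{equation}\label{eq:sep}
\|x^{k+j}-\tilde x^{k+j}\|\ge1-(1-h/k)^j.
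\end{equation}
Exact steps decrease $f$ by at least $\frac h2\|\nabla_if\|^2$. At step $p-1$ the clock makes this at least $c/k^2$, while the error adds only $\eta^2/4$. Hence the second run is monotone for large $k$.

Replacing $f$ by $f(2R\,\cdot)/(2R)^2$ normalizes the sublevel set. It divides distances by $2R$ and tolerances by $4R^2$. The claim about limits follows by taking $k$ large and letting $j\to\infty$.

For $B<Q$, choose $\theta\in(0,1)$ with $Q^\theta>B$, and take $k=\lceil\theta K\rceil$ and $j=K-k$. Then $\eta^2\le B^{-2K}$ for large $K$, and the right side of \eqref{eq:sep} tends to $1-e^{-h(1-\theta)/\theta}>0$.
\end{proof}

Taking $j=1$ in \eqref{eq:sep} shows that an error $\eta$ in the first cycle can grow to $hc_0Q^k\eta$ over the next $k$ cycles. The factor $Q^k$ in Theorem \ref{thm:upper} is therefore attained up to a constant.

\section{Sampled Gradients and Generalization}\label{sec:stat}

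The two runs in Corollary \ref{cor:threshold} both minimize $F$, in agreement with \cite{MGH}. When $F$ is an empirical risk, however, it matters which minimizer is found.

Let each $\Psi_i$ be the indicator of the ball of radius $R_0$ about $0$, and let $\mathcal X$ be the product of these balls. A \emph{learning problem} consists of a starting point in $\mathcal X$ and a random loss $\ell(\cdot\,;\zeta)$ that is convex, $1$-smooth, and has gradients of norm at most $G$ on $\mathcal X$. A method is run exactly on the average of $N\ge2$ independent losses. Its result is judged by the \emph{excess risk}
\[
\mathcal E(x)=\E_\zeta\,\ell(x;\zeta)-\min_{y\in\mathcal X}\E_\zeta\,\ell(y;\zeta).
\]

\begin{theorem}[Sample Complexity]\label{thm:stat}
Fix $p\ge2$ and $h\in(0,1]$.
\begin{enumerate}[(i)]
\item On every learning problem, the full and randomized methods have expected excess risk $\mathcal O(1/\sqrt N)$ after $\lceil\sqrt N\rceil$ steps. The cyclic method has expected excess risk $\mathcal O(1/\log N)$ after $\lceil\frac12\log_QN\rceil$ cycles. The constants depend only on $p,h,R_0,G$.

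\item There are $R_0,G$, depending only on $p$ and $h$, such that for every $N$ some learning problem of dimension $\mathcal O(pN)$ has the following property. For every sample, every convex combination $\bar x$ of the cyclic iterates satisfies $\mathcal E(\bar x)\ge c/\log N$. Moreover, $\mathcal E(x^j)\ge1/128$ for all $j\ge C\log N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use the standard stability bound \cite{BE,HRS}. The expected excess risk is at most the expected empirical optimality gap, plus $G$ times the largest expected distance between the results for two samples that differ in one loss.

Since $\mathcal X$ is bounded, the empirical gap is $\mathcal O(1/t)$ after $t$ full or randomized steps \cite{Beck,RT}, and $\mathcal O(1/k)$ after $k$ cycles \cite{BT,ST}. Changing one loss changes every gradient on $\mathcal X$ by at most $2G/N$. By \cite[Corollary 2.5]{MGH},
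\[
\Prox_\Psi(x,g+e,0)\subseteq\Prox_\Psi(x,g,\|e\|^2/2).
\]
The run for one sample is thus an inexact run for the other, with tolerance $2h^2G^2/N^2$. Lemma \ref{lem:stable} and Theorem \ref{thm:upper} give the risk bounds $\mathcal O(1/t+t/N)$ and $\mathcal O(1/k+Q^k/N)$, respectively.

(ii) Let $\zeta$ be uniform on $\{1,\ldots,2N\}$. For each $N$-element subset $J$, choose a unit vector $\varphi_J\in\R^{23N}$ so that $\ip{\varphi_J}{\varphi_{J'}}\le1/2$ for $J\ne J'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $16^Ne^{-23N/8}<1$. Put
\[
K_\zeta=\conv\big(\{0\}\cup\{\varphi_J:\zeta\in J\}\big).
\]
For $s\in[0,1]$, we have $s\varphi_J\in K_\zeta$ if $\zeta\in J$, and $\dist(s\varphi_J,K_\zeta)\ge s-1/2$ otherwise.

Let $\pi\in\B^{2N}$ be the vector of empirical frequencies of a sample. For each possible $\pi$, fix a set $J(\pi)$ containing its support, and define $\Phi(h\pi/4)=\varphi_{J(\pi)}$. Distinct frequency vectors are at least $\sqrt2/N$ apart, so $\Phi$ is $6N/h$-Lipschitz.

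Apply Lemma \ref{lem:program} to $\Phi$ with step size $h/2$ and some $k\le C\log N$. Thus $\rho=1-h/(2k)$. Add a scalar variable $w$ to block $1$, and define
\[
\ell(\xi,Y,w;\zeta)=\frac12\Big[f(\xi,Y)-\frac{\xi_\zeta}2+\frac12\dist(u_1,K_\zeta)^2+\frac{w^2}{2k}\Big].
\]
This loss is convex and $1$-smooth. Take $R_0=R+1$. The gradient of the loss at the origin has norm $1/4$, so $G=\sqrt p\,R_0+1$ is a valid bound. Start at $(0,Y^0,1)$. A step of size $h$ on the loss is a step of size $h/2$ on the bracket.

We claim that, with $J=J(\pi)$, the iterates are
\[
\xi^t=\big(1-(1-h/4)^{n_p(t)}\big)\pi,\qquad Y^t(\varphi_J),\qquad w^t=\rho^{\,n_1(t)}.
\]
Indeed, $\xi^t=h\pi/4$ for $p\le t<2p$, so the triples are admissible. The output is $s_t\varphi_J$ with $s_t=1-\rho^{(n_1(t)-k)_+}$, and it lies in $K_\zeta$ for every sampled $\zeta$. The distance terms therefore have zero gradient. All these points lie in $\mathcal X$, so the claim follows by induction from Lemma \ref{lem:program}(i).

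Consider the point with $\xi=(\frac1{2N},\ldots,\frac1{2N})$, $Y=0$, and $w=0$. By Lemma \ref{lem:program}(iii), it minimizes $f-\frac12\E\,\xi_\zeta$, and the other two terms of the loss vanish there. Hence it minimizes the risk.

We have $w^t\ge\rho^k(1-s_t)\ge(1-s_t)/4$. So a convex combination $\bar x$ of iterates has output $s\varphi_J$ and $w\ge(1-s)/4$ for some $s\in[0,1]$. A fresh $\zeta$ lies outside $J$ with probability $1/2$, and therefore
\[
\mathcal E(\bar x)\ge\frac{(s-1/2)_+^2}{8}+\frac{(1-s)^2}{64k}.
\]
This is at least $1/128$ if $s\ge3/4$, and at least $1/(1024k)$ otherwise. Finally, $s_{pj}\ge3/4$ once $j\ge k+(2k/h)\log4$.
\end{proof}

Part (ii) covers every stopping rule, including one that knows the true risk.

\section{The LASSO}\label{sec:lasso}

Exponential amplification does not require an interpolated objective. It occurs for the test problem of \cite{MGH},
\[
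\min_x\ \tfrac12\|Ax-b\|^2+\|x\|_1,
\]
with the pre-conditioning $B_i=A_i^TA_i$, $L_i=1$ used there. We take scalar blocks and unit columns. Then I-CBPG is \eqref{eq:step} with $h=1$, and a $\delta$-inexact step minimizes $F$ over one coordinate to within $\delta$. The smooth part is no longer assumed to be $1$-smooth.

Without the $\ell_1$ term, exact steps act on differences of fitted values by orthogonal projections, so these differences cannot grow. The growth below comes from coordinates that enter and leave the support.

\begin{theorem}[Error Amplification for the LASSO]\label{thm:lasso}
There is an absolute constant $c>0$ with the following property. For every even $k\ge4$, there are a LASSO problem with $A\in\R^{14\times(2k+18)}$, a minimizer $x^*$, and a starting point $x^0\ne x^*$ such that
\[
\min\big\{\|x^k-\tilde x^k\|,\ \|A(x^k-\tilde x^k)\|\big\}\ge c\,\|x^0-x^*\|.
\]
Here $x^k$ is the exact run, and $\tilde x^k$ is exact except for four steps in the first cycle, which have tolerance $(8/9)^{3k}\|x^0-x^*\|^2$.
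\end{theorem}

\begin{proof}
\emph{The instance.} Split $\R^{14}$ orthogonally into the span of orthonormal vectors $e_0,\ldots,e_9$ and two planes $E,E'$. Let $e\in E$ and $e'\in E'$ be the vectors $(1,0)$. Put
\[
w_j=\big(-\sin\tfrac{j\pi}k,\cos\tfrac{j\pi}k\big)\in E\quad(1\le j\le k),\qquad
v_i=\big(-\sin\tfrac{i\pi}3,\cos\tfrac{i\pi}3\big)\in E'\quad(1\le i\le9).
\]
Let $\gamma=\cos^k(\pi/k)$ and $\gamma_0=\exp(-\pi^2)$. Since $\cos x\ge\exp(-x^2)$ on $[0,\pi/4]$, we have $\gamma^k\ge\gamma_0$. Set $\eta=\sqrt{\gamma_0/(108k)}$.

Divide $1,\ldots,9$ into three consecutive \emph{groups} of three. Let $\kappa_i=-1$ on the middle group and $\kappa_i=1$ elsewhere. The columns of $A$ are, in order, nine \emph{core} pairs and $k$ \emph{timer} pairs:
\[
\kappa_i\eta\,e+\sqrt{\tfrac12-\eta^2}\;e_i\pm\frac{v_i}{\sqrt2}\quad(1\le i\le9),\qquad
\frac{e_0\pm w_j}{\sqrt2}\quad(1\le j\le k).
\]
Each pair is orthonormal, so its two updates may be treated as simultaneous.

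The vector $r=\sqrt2\,e_0+(\frac12-\eta^2)^{-1/2}\sum_{i=1}^9e_i$ satisfies $A^Tr=(1,\ldots,1)^T$. Let $x^*$ have core coordinates $0$ and timer coordinates $3k$, and let $b=Ax^*+r$. Up to a constant,
\[
F(x)=\tfrac12\|A(x-x^*)\|^2+\sum_l(|x_l|-x_l),
\]
so $x^*$ is a minimizer. An exact step computes $\hat x_l=x_l-\ip{A_l}{A(x-x^*)}$ and sets $x_l=(\hat x_l)_+$, provided $\hat x_l\ge-2$.

Obtain $x^0$ from $x^*$ by adding $\mp\sqrt2\ip{w_j}{e}/k$ to the $j$th timer pair. Since $\sum_jw_jw_j^T=\frac k2I$ on $E$, we get $A(x^0-x^*)=-e$ and $\|x^0-x^*\|^2=2/k$.

\medskip\noindent\emph{The update rules.} We call $A(x-x^*)$ the residual. While its coordinates remain positive, the $j$th timer pair keeps the $e_0$-component of the residual at zero and projects the $E$-component onto $w_j^\perp$. A pass through all timers thus maps $\theta e$ to $-\gamma\theta e$. Consequently, during the core updates the $E$-component always has the form $\theta e$.

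Write the $i$th core pair as $s_i\pm d_i$, and put $D=\sum_id_iv_i$. Its update computes $\hat s\pm\hat d$, where
\[
\hat s=2\eta^2s_i-\kappa_i\eta\theta,\qquad \hat d=d_i-\ip{v_i}{D}.
\]
As long as
\begin{equation}\label{eq:margin}
|\hat d|\le|\hat s|\le1,
\end{equation}
the new $(s_i,d_i)$ is $(\hat s,\hat d)$ if $\hat s>0$ and $(0,0)$ if $\hat s<0$. The number $\theta$ changes by $2\kappa_i\eta$ times the change in $s_i$. Thus $s$, $\theta$, and the timers evolve independently of $d$. We follow these rules for $k$ cycles and verify \eqref{eq:margin} at the end.

By induction, $|\theta|\le2$, $|\hat s|\le3\eta$, and $0\le s_i\le3\eta$. Indeed, under these bounds the core changes $\theta$ by at most $54\eta^2$ per cycle. During the core updates of cycle $n=0,\ldots,k-1$, we therefore have
\[
|\theta+(-\gamma)^n|\le54k\eta^2=\gamma_0/2.
\]
Each timer coordinate changes by at most $2$ per cycle, so it remains positive. Also $2\eta^2s_i\le6\eta^3\le\gamma_0\eta/4$. Hence $\hat s$ has sign $(-1)^n\kappa_i$, and $|\hat s|\ge\gamma_0\eta/4$.

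Number the successive visits to groups $0,1,\ldots,3k-1$. We have shown that even visits apply $d_i\leftarrow\hat d$, while odd visits erase the group.

\medskip\noindent\emph{The growth of the error.} In the exact run, $d=0$. In the other run, use four inexact steps to set $d_1=d_2=\mu$ during visit $0$, where
\[
\mu=\frac{\gamma_0\eta}{40}\,(8/9)^{3k/2}.
\]
The exact values at those steps would be $d_1=0$ and $d_2=-\mu/2$, and all coordinates involved are positive. A tolerance of $9\mu^2/8\le(8/9)^{3k}\cdot2/k$ therefore suffices. After visits $0$ and $1$, we have $D=D_0:=-\sqrt3\,\mu e'$, and only the first group has nonzero $d$.

We claim that after visit $2l+1$, we have $D=(-9/8)^lD_0$, and only the group of visit $2l$ has nonzero $d$. Suppose this holds for $l$. Visit $2l+2$ acts on a group whose $d$-values are zero. It projects $D$ successively onto the lines at angles $60^\circ,120^\circ,180^\circ$, which maps $D$ to $-D/8$. That group now contributes $-9D/8$. Visit $2l+3$ erases the group of visit $2l$, which proves the claim for $l+1$.

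Every $|d_i|$, and the norm of every completed group's contribution, is at most $D_{\max}=\sqrt3\,(9/8)^{3k/2}\mu$. So $\|D\|\le4D_{\max}$ at all times, and
\[
|\hat d|\le5D_{\max}\le\gamma_0\eta/4\le|\hat s|.
\]
This verifies \eqref{eq:margin}.

After $k$ cycles, $\|D\|=\frac89D_{\max}$, which is an absolute constant times $k^{-1/2}$. The two runs differ only in $d$, and $d$ has at most three nonzero entries. Therefore $\|A(x^k-\tilde x^k)\|=\sqrt2\|D\|$ and $\|x^k-\tilde x^k\|=\sqrt2\|d\|\ge\sqrt{2/3}\,\|D\|$.
\end{proof}

\section{Conclusion}

The cyclic and randomized block methods tolerate errors similarly when judged by objective values, but very differently when judged by their iterates. We found the exact exponential rate at which the cyclic method amplifies errors, and showed that every Lipschitz map can arise as its rule for selecting a minimizer. This yields an exponential gap in sample complexity between the two orders.

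These are worst-case statements, and the instances depend on the horizon or the sample size. The statistical lower bound concerns a fixed step size and the unregularized empirical risk. We have not determined the sharp amplification factor for the LASSO, for block steps longer than the reciprocal of the global smoothness constant, or for random reshuffling.

\appendix
\section{Proof of Lemma \ref{lem:interp}}

\begin{proof}
For a triple $\alpha=(x,g,v)$, put $z_\alpha=x-g$ and
\[
l_\alpha(z)=v+\ip{g}{z-x}+\tfrac12\|g\|^2.
\]
Expanding shows that $l_\alpha(z_\alpha)-l_{\alpha'}(z_\alpha)=S(\alpha,\alpha')\ge0$. With $C_2=3C_0+C_0^2/2$, we also have
\[
\|z_\alpha\|-C_2\le v-\tfrac12\|g\|^2=l_\alpha(z_\alpha).
\]
Hence the finite convex function
\[
H(z)=\max\Big\{\sup_\alpha l_\alpha(z),\ \|z\|-C_2\Big\}
\]
satisfies $H(z_\alpha)=v-\frac12\|g\|^2$ and $g\in\partial H(z_\alpha)$.

Its Moreau envelope $f(x)=\min_z\{H(z)+\frac12\|x-z\|^2\}$ is convex and $1$-smooth. At the position $x$ of $\alpha$, the minimum is attained at $z_\alpha$, because $x-z_\alpha=g\in\partial H(z_\alpha)$. Thus $f(x)=v$ and $\nabla f(x)=g$. Finally, $H\ge\|\cdot\|-C_2$ implies $f\ge\|\cdot\|-C_2-\frac12$.
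\end{proof}

\end{document}
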